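\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ind}{\mathbf{1}}

\title{A Short Proof of Robust Learnability for\\ Real-valued Multi-index Models}
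\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Iakovidis, Kane and Ren showed that real-valued Gaussian
multi-index models with distinguishing conditional moments of degree $m$ can be
learned under adversarial label noise in time $d^{O(m)}$ times a
dimension-free factor. We give a short proof of this theorem. The learner bins
the label, fits a polynomial to each bin, and adds any influential direction
to its current subspace. All added directions are charged to the total
influence of one fixed family of polynomials, so the process stops by a
one-line inequality. The proof never partitions the input space and never
shows that an added direction correlates with the hidden subspace. It uses
only textbook facts about Hermite polynomials and mean estimation. It also
removes one hypothesis of the theorem and improves the dependence on the hidden
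dimension from exponential to quasi-polynomial.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many regression problems in high dimension are governed by a few unknown linear
features. Multi-index models are the standard way to express this.

\begin{definition}[Multi-Index Model]
We call $f:\R^d\to\R$ a $K$-MIM with hidden subspace $W$ if $\dim W=K$ and
$f(\x)=f(\x_W)$ for every $\x$. Here $\x_W$ is the orthogonal projection of
$\x$ onto $W$.
\end{definition}

The learner sees i.i.d.\ samples $(\x,y)$ from a distribution $D$ whose
$\x$-marginal is the standard Gaussian $\cN_d$ and whose labels are arbitrary.
It seeks a hypothesis $h$ with small loss $\err_D(h)=\E[(y-h(\x))^2]$. The main
result of Diakonikolas, Iakovidis, Kane and Ren~\cite{DIKR25} is a learner for
all MIMs whose low-degree conditional moments cannot be erased by label noise.
The purpose of this paper is to give a simpler proof of that result.

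\subsection{Our Results}\label{ssec:results}

The following is Definition~D.1 of \cite{DIKR25} with one requirement deleted,
namely that $f$ be close in $L^2$ to a function bounded by a parameter $B$.

\begin{definition}[Well-Behaved MIMs]\label{def:well}
The class $\F(m,\zeta,\alpha,K,M,L,\tau,\sigma)$ consists of the $K$-MIMs $f$,
with hidden subspace $W$, that satisfy two conditions.
\begin{enumerate}[leftmargin=*]
\item Under $\cN_d$, we have $\E[f^2]\le M$ and
$\E[|\nabla f|^2]\le L$.\footnote{The gradient is understood in the weak
(Sobolev) sense. This is implicit in \cite{DIKR25}, where $\nabla f$ is
integrated along paths. A derivative that merely exists almost everywhere would
admit Cantor-type functions, about which the bound $L$ says nothing.}
\item Let $V\subseteq\R^d$ be any subspace and let $U$ be the projection of $W$
onto $V^\perp$. Let $(\x,y)$ be any random pair with $\x\sim\cN_d$ and
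$\E[(y-f(\x))^2]\le\zeta$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] Some $g:V\to\R$ has $\E[(f(\x)-g(\x_V))^2]\le\tau$.
\item[(b)] For each $\z$ in a subset of $V$ of Gaussian measure at least
$\alpha$, some polynomial $p:U\to\R$ of degree at most $m$, with Gaussian mean
$0$ and variance $1$, satisfies
\[
\E\Big[\,\E[\,p(\x_U)\mid \x_V,y\,]^2 \;\Big|\; \x_V=\z\Big]\ge\sigma .
\]
\end{enumerate}
\end{enumerate}
\end{definition}

Raising $M,L$ or lowering $\alpha,\sigma$ only enlarges the class, so we assume
throughout that $M,L\ge1$ and $\alpha,\sigma\in(0,1]$.

\begin{theorem}[Robust Regression for Well-Behaved MIMs]\label{thm:main}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2]$. Let $D$ have $\x$-marginal $\cN_d$,
let $f\in\F(m,\zeta,\alpha,K,M,L,\tau,\sigma)$, and put $\opt=\err_D(f)$.
Suppose that $\zeta\ge\opt+\eps$. The algorithm of Section~\ref{sec:alg} draws
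\[
N=d^{O(m)}\,2^{O(LM\Lambda^2/\eps^2)}\log(1/\delta)
\quad\text{samples, where}\quad
\Lambda=m+\ln\frac{KLM}{\alpha\eps\sigma},
\]
and runs in time $\poly(N)$. With probability at least $1-\delta$ its output
$h$ satisfies
\begin{equation}\label{eq:main}
\err_D(h)\le\big(\sqrt{\tau+\eps}+\sqrt{\opt}\big)^2+\eps .
\end{equation}
If moreover $\E[y\mid\x]=f(\x)$ and $\opt\le M$, then on the same event
$\err_D(h)\le\tau+\opt+\eps$.
\end{theorem}

Theorem~\ref{thm:main} gives the full guarantee of the main theorem of
\cite{DIKR25}, which is stated formally there as Theorem~D.5. That theorem has
the same error bound~\eqref{eq:main}, for the smaller class, with
$N=d^{O(m)}2^{\poly(2^mBKLM/(\alpha\eps\sigma))}\log(1/\delta)$. Our bound does
not involve $B$. It is quasi-polynomial in $K$, $1/\alpha$ and $1/\sigma$, and
its dimension-free factor is exponential in $m^2$ instead of doubly exponential
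in $m$.

The informal version in the introduction of \cite{DIKR25} (Theorem~1.4) writes
the error as $\tau+\opt+\eps$, leaving out the cross term of~\eqref{eq:main}.
For general adversarial noise that form is proved neither there nor here.
Appendix~\ref{app:cross} explains why it should not be read literally: it would
give a fixed-degree polynomial time algorithm for sparse parities with noise.

\subsection{Technical Overview}\label{ssec:overview}

Let $w_j$ be the indicator that $y$ lies in the $j$-th interval of a fine grid.
Given the current subspace $V$, we fit each $w_j$ by a polynomial of total
degree at most $\ell$ that has degree at most $m$ in the variables of
$V^\perp$. The degree $\ell$ is large, but the number of coefficients grows
with $d$ only as $d^m$. If a fitted polynomial has a large derivative in some
direction orthogonal to $V$, we add that direction to $V$.

\paragraph{Why the process stops.}
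Let $w_j^{\le\ell}$ be the best fit to $w_j$ among \emph{all} polynomials of
degree at most $\ell$. We cannot afford to compute these polynomials, but they
do not depend on $V$, and their total influences sum to at most $\ell$. The
polynomials we do compute arise from them by deleting Hermite coefficients.
Deletion cannot raise the influence of a direction in $V^\perp$. So every added
direction uses up a fixed share of the budget $\ell$, whether or not it has
anything to do with $W$.

\paragraph{Why the final subspace suffices.}
We apply Definition~\ref{def:well} once, to the final $V$ and to a perturbed
copy of $D$ in which $y$ is rounded and $\x$ receives a little Gaussian noise.
The noise damps all Hermite coefficients of degree above $\ell$. The stopping
rule bounds the remaining coefficients that could witness alternative (b).
Hence (a) holds, and one polynomial regression on $V$ finishes the proof.

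\subsection{Related Work}\label{ssec:related}

Binning the label to expose hidden directions goes back to sliced inverse
regression~\cite{Li91}. Growing a subspace from conditional moments appears in
\cite{CM20,CKM21}. It was developed into a general robust method in
\cite{DIKZ25} for finite label sets and in \cite{DIKR25} for real labels. When
the label depends on $\x$ only through $\x_W$, sharper dependence on $d$ is
known for subspace recovery~\cite{DLB25,LM26}. The recent works
\cite{DKM26,DIKM26} give robust learners for discrete-valued MIMs by
recursively partitioning space, under different hypotheses. We know of no
earlier proof of the theorem considered here other than the original.

Two of our tools are well known in other settings. A trace bound shows that a
low-degree polynomial has few influential directions. This was used for one-shot
dimension reduction in \cite{DKKTZ21}; see also \cite{TV26}. Gradients of
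Ornstein--Uhlenbeck smoothings serve a similar purpose in the query algorithms
of \cite{DMN21,DKKTZ24}. Our stopping argument is an energy increment of the
kind familiar from regularity lemmas. Our contribution is to charge all rounds
to a single trace bound, for polynomials that are never computed.

\paragraph{Comparison with \cite{DIKR25}.}
From \cite{DIKZ25,DIKR25} we keep the outer loop, the label bins, the influence
test, and the idea of applying the hypothesis to a perturbed distribution. The
original proof measures progress by the distance from $W$ to $V$. It must
therefore show that each round finds a vector correlated with $W$. This takes a
discretization of $V$ into cubes and a second perturbation that averages out
spurious directions (Lemma~D.7 there). It also takes a regression in each cube
and an eigenvector analysis of the aggregated matrix (Proposition~D.9). These
steps are combined with a potential argument (Fact~D.12) and with
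approximation, monotonicity and concentration results for piecewise constant
functions (Lemma~D.6, Claims~D.13 and~D.14, and Appendix~E). Our learner is
different, and its analysis needs none of these steps. We use no result of
\cite{DIKR25}. We do not revisit its statistical query (SQ) lower bound or its
separate results for the realizable setting.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
For random variables, $\langle w,w'\rangle=\E[ww']$ and $\|w\|^2=\E[w^2]$. A
function $g$ on $\R^d$ is identified with $g(\x)$ for $\x\sim\cN_d$, and
$\partial_{\bv}g$ is its derivative along $\bv$. An orthonormal basis
$\mathbf e_1,\dots,\mathbf e_d$ of $\R^d$ determines the orthonormal Hermite
basis $(H_a)_{a\in\Z_{\ge0}^d}$ of $L^2(\cN_d)$, in which $H_a$ has degree
$|a|=\sum_ia_i$. For a square-integrable $w$ distributed jointly with $\x$,
write $\widehat w(a)=\E[wH_a(\x)]$. Bessel's inequality gives
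$\sum_a\widehat w(a)^2\le\|w\|^2$.

\begin{fact}[Hermite Polynomials; see, e.g., \cite{Bog98,OD14}]\label{fact:hermite}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item If $g$ and its weak gradient are square-integrable, then
$\|\partial_{\mathbf e_i}g\|^2=\sum_aa_i\,\widehat g(a)^2$. Hence
$\E[|\nabla g|^2]=\sum_a|a|\,\widehat g(a)^2$.
\item Let $\x'=e^{-t}\x+\sqrt{1-e^{-2t}}\,\boldsymbol\xi$, where
$\boldsymbol\xi\sim\cN_d$ is independent of $\x$. Then $\x'\sim\cN_d$ and
$\E[H_a(\x')\mid\x]=e^{-t|a|}H_a(\x)$.
\item A polynomial $p$ of degree at most $r$ satisfies $\E[p^4]\le9^r\|p\|^4$.
\end{enumerate}
\end{fact}

\begin{fact}[Median of Means; see, e.g., \cite{LM19}]\label{fact:mom}
Let $\kappa,\delta\in(0,1)$. Given $O(\kappa^{-2}\log(2/\delta))$ independent
copies of a square-integrable $Z$, the median-of-means estimator is within
$\kappa\|Z\|$ of $\E[Z]$ with probability at least $1-\delta$. It does not need
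to know $\|Z\|$.
\end{fact}

The algorithm accesses its samples only through the following standard
coefficient estimate.

\begin{lemma}[Polynomial Regression]\label{lem:reg}
Let $A$ be a set of $n$ multi-indices with $|a|\le\ell$, and let
$\eta,\delta\in(0,1)$. From $O(9^\ell n^2\eta^{-4}\log(2n/\delta))$ samples of
$(\x,w)$ one can compute in polynomial time a
$p\in\mathrm{span}\{H_a:a\in A\}$ such that, with probability at least
$1-\delta$,
$\big\|p-\sum_{a\in A}\widehat w(a)H_a\big\|\le\eta\|w\|$.
\end{lemma}

\begin{proof}
Put $\eta_0=\eta/(2\sqrt n)$, $\Gamma=3^\ell/\eta_0$ and
$Z_a=wH_a\Ind(|H_a|\le\Gamma)$. By Cauchy--Schwarz and
Fact~\ref{fact:hermite}(iii),
$|\E[Z_a]-\widehat w(a)|\le\E[|w|H_a^2]/\Gamma\le\eta_0\|w\|$. Also
$\|Z_a\|\le\Gamma\|w\|$. Apply Fact~\ref{fact:mom} to each $Z_a$ with
$\kappa=\eta_0/\Gamma$ and failure probability $\delta/n$. This estimates every
$\widehat w(a)$ to within $2\eta_0\|w\|=\eta\|w\|/\sqrt n$.
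\end{proof}

\section{General MIM Algorithm}\label{sec:alg}

Fix the parameters
\begin{gather*}
\gamma=\frac{\eps}{5\sqrt M},\qquad
t=\frac{\gamma^2}{2L},\qquad
\theta=\frac{\eps}{24M},\qquad
\beta=\frac{\alpha\sigma^{3/2}}{3^m},\\
R=\Big\lceil\frac{9\sqrt M}{\gamma\beta}\Big\rceil,\qquad
\lambda=\frac{\beta}{36R\sqrt K},\qquad
\ell=\Big\lceil\frac{\ln(1/\lambda)}{t}\Big\rceil,\qquad
T=\Big\lfloor\frac{\ell}{\lambda^2}\Big\rfloor+1 .
\end{gather*}
For $j\in\Z$ let $w_j=\Ind(\lfloor y/\gamma\rfloor=j)$. Note that
$\sum_j\|w_j\|^2=1$.

\begin{definition}[Polynomials Relative to a Subspace]
For a subspace $V\subseteq\R^d$, let $\cP_V$ be the space of polynomials of
total degree at most $\ell$ that have degree at most $m$ in $\x_{V^\perp}$. Let
$\cQ_V\subseteq\cP_V$ consist of those that depend only on $\x_V$. We write
$P_V$ and $Q_V$ for the orthogonal projections onto these spaces.
\end{definition}

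Call an orthonormal basis of $\R^d$ \emph{adapted} to $V$ if each of its
vectors lies in $V$ or in $V^\perp$. In any adapted basis, each of $\cP_V$ and
$\cQ_V$ is spanned by the $H_a$ that it contains. So $P_V$ and $Q_V$ act by
deleting Hermite coefficients, and Lemma~\ref{lem:reg} applies to both.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{GreedyInfluence}: Robust Regression for Well-Behaved MIMs

\smallskip
\textbf{Input:} Samples from $D$ and the parameters
$\eps,\delta,m,\alpha,K,M,L,\sigma$.\\
\textbf{Output:} A polynomial $h$.

\begin{enumerate}[leftmargin=*]
\item Set $V\gets\{0\}$.
\item Repeat at most $T$ times:
\begin{enumerate}
\item For each $|j|\le R$, find $p_j\in\cP_V$ with
$\|p_j-P_Vw_j\|\le\lambda/\sqrt m$.
\item If $\|\partial_{\bv}p_j\|>2\lambda$ for some $|j|\le R$ and some unit
vector $\bv\in V^\perp$, set $V\gets V+\mathrm{span}(\bv)$ for one such $\bv$.
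Otherwise leave the loop.
\end{enumerate}
\item Find $\tilde h\in\cQ_V$ with $\|\tilde h-Q_Vy\|\le\theta\|y\|$.
\item Return $h=\tilde h/\max\{1,\|\tilde h\|/\sqrt M\}$.
\end{enumerate}
}}
\end{center}

Steps 2(a) and 3 make at most $(2R+1)T+1$ calls to Lemma~\ref{lem:reg}. Each
call uses fresh samples and failure probability $\delta/((2R+1)T+1)$. With
probability at least $1-\delta$ all calls succeed, and we assume this from now
on. Step 2(b) is a top-eigenvector computation for the matrices
$\E[\nabla p_j\nabla p_j^\top]$ restricted to $V^\perp$. Their entries are
explicit quadratic forms in the coefficients of $p_j$.

\subsection{Bounding the Number of Directions}

\begin{proposition}[No Influential Direction Remains]\label{prop:stop}
At the end of Step 2,
\begin{equation}\label{eq:stable}
\|\partial_{\bv}P_Vw_j\|\le3\lambda
\qquad\text{for all $|j|\le R$ and all unit vectors $\bv\in V^\perp$.}
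\end{equation}
\end{proposition}

\begin{proof}
Let $w_j^{\le\ell}$ be the projection of $w_j$ onto all polynomials of degree
at most $\ell$. It depends neither on $V$ nor on a choice of basis. Consider
any round and any unit $\bv\in V^\perp$, and apply Fact~\ref{fact:hermite}(i)
in an adapted basis containing $\bv$. Members of $\cP_V$ have degree at most
$m$ along $\bv$, and $P_Vw_j$ arises from $w_j^{\le\ell}$ by deleting
coefficients. Therefore
\begin{equation}\label{eq:two}
\|\partial_{\bv}(p_j-P_Vw_j)\|\le\sqrt m\,\|p_j-P_Vw_j\|\le\lambda
\qquad\text{and}\qquad
\|\partial_{\bv}P_Vw_j\|\le\|\partial_{\bv}w_j^{\le\ell}\| .
\end{equation}
So each added vector $\bv$ has $\|\partial_{\bv}w_j^{\le\ell}\|>\lambda$ for
some $j$. The added vectors $\bv_1,\dots,\bv_k$ are orthonormal, and hence
\[
k\lambda^2\le\sum_j\sum_{i=1}^k\|\partial_{\bv_i}w_j^{\le\ell}\|^2
\le\sum_j\E\big[|\nabla w_j^{\le\ell}|^2\big]
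\le\ell\sum_j\|w_j\|^2=\ell .
\]
Thus $k<T$, and the loop ends because Step 2(b) finds no direction. The first
bound in~\eqref{eq:two} now gives~\eqref{eq:stable}.
\end{proof}

\subsection{The Final Subspace Suffices}

\begin{proposition}[Small Influences Rule Out Distinguishing Moments]\label{prop:good}
Under the hypotheses of Theorem~\ref{thm:main}, every subspace $V$
satisfying~\eqref{eq:stable} satisfies alternative (a) of
Definition~\ref{def:well}.
\end{proposition}

\begin{proof}
It is enough to exhibit one pair $(\x',y')$, with $\x'\sim\cN_d$ and
$\|y'-f(\x')\|^2\le\zeta$, for which (b) fails. If $\opt>M$, then
$\zeta>\|f\|^2$, and the constant label $y'=0$ will do. So assume $\opt\le M$.

\medskip\noindent\textbf{The perturbed pair.}
Take $\boldsymbol\xi\sim\cN_d$ independent of $(\x,y)\sim D$, and set
\[
\x'=e^{-t}\x+\sqrt{1-e^{-2t}}\,\boldsymbol\xi,\qquad
y'=\gamma\lfloor y/\gamma\rfloor .
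\]
Then $w_j=\Ind(y'=\gamma j)$ and
$\|y'\|\le\|f\|+\sqrt{\opt}+\gamma\le3\sqrt M$. By
Fact~\ref{fact:hermite}(i) and (ii),
\[
\|f(\x)-f(\x')\|^2=2\sum_a(1-e^{-t|a|})\widehat f(a)^2\le2tL=\gamma^2 .
\]
Hence
$\|y'-f(\x')\|^2\le(\sqrt{\opt}+2\gamma)^2\le\opt+4\gamma\sqrt M+4\gamma^2
\le\opt+\eps\le\zeta$.

\medskip\noindent\textbf{Its conditional moments are small.}
Choose an orthonormal basis of $\R^d$ consisting of a basis of $V$, a basis
$\bu_1,\dots,\bu_{K'}$ of $U$, and further vectors. Here $K'\le K$. Split
multi-indices into three blocks accordingly. Write $\E_{\z}$ and $\pr_{\z}$ for
conditioning on $\x'_V=\z$, under which $\x'_U$ is still standard Gaussian.
Define $r_j:V\to[0,\infty)$ by
\[
r_j(\z)^2=\sum_{1\le|b|\le m}\E_{\z}[w_jH_b(\x'_U)]^2 .
\]
By Fact~\ref{fact:hermite}(ii), the $a$-th Hermite coefficient of the function
$\z\mapsto\E_{\z}[w_jH_b(\x'_U)]$ is $e^{-t(|a|+|b|)}\widehat w_j(a,b,0)$.
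Parseval's identity gives, for $|j|\le R$,
\begin{equation}\label{eq:r}
\|r_j\|^2=\sum_a\sum_{1\le|b|\le m}e^{-2t(|a|+|b|)}\,\widehat w_j(a,b,0)^2
\le e^{-2t\ell}+\sum_{i=1}^{K'}\|\partial_{\bu_i}P_Vw_j\|^2
\le10K\lambda^2 .
\end{equation}
For the first inequality, the terms with $|a|+|b|>\ell$ total at most
$e^{-2t\ell}$ by Bessel's inequality. In every other term,
$\widehat w_j(a,b,0)$ is a coefficient of $P_Vw_j$. By
Fact~\ref{fact:hermite}(i), its square appears in the sum over $i$ with weight
$|b|\ge1$. The second inequality uses $e^{-t\ell}\le\lambda$
and~\eqref{eq:stable}.

\medskip\noindent\textbf{Alternative (b) fails.}
Suppose that (b) holds for $(\x',y')$. Fix $\z$ and $p$ as in (b), and let
$\varphi=\E_{\z}[p(\x'_U)\mid y']$. Then $\E_{\z}[\varphi^2]\ge\sigma$, while
$\E_{\z}[\varphi^4]\le\E[p^4]\le9^m$ by Jensen's inequality and
Fact~\ref{fact:hermite}(iii). H\"older's inequality, in the form
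$\E_{\z}[\varphi^2]^3\le\E_{\z}[|\varphi|]^2\,\E_{\z}[\varphi^4]$, yields
\[
\frac{\sigma^{3/2}}{3^m}\le\E_{\z}[|\varphi|]
=\sum_{j\in\Z}\big|\E_{\z}[w_j\,p(\x'_U)]\big|
\le\sum_{|j|\le R}r_j(\z)+\pr_{\z}[|y'|>\gamma R]^{1/2}.
\]
The last step uses Cauchy--Schwarz twice. For $|j|\le R$, we use that $p$ is a
unit vector in the span of the $H_b$ with $1\le|b|\le m$. The remaining terms
total at most $\E_{\z}[|p(\x'_U)|\Ind(|y'|>\gamma R)]$, and $\|p\|=1$.

The right-hand side is nonnegative for all $\z$, and the inequality holds on a
set of measure at least $\alpha$. Average over $\z$, and use~\eqref{eq:r}
together with Jensen's and Markov's inequalities:
\[
\beta\le\sum_{|j|\le R}\|r_j\|+\frac{\|y'\|}{\gamma R}
\le3R\cdot4\sqrt K\lambda+\frac{3\sqrt M}{\gamma R}
\le\frac\beta3+\frac\beta3 .
\]
This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
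Let $V$ be the final subspace. Put $g=Q_Vf$, $s=\|f-g\|$ and $\Delta=\|y-g\|$.
Since $Q_V$ is a projection, $\|g\|\le\sqrt M$ and $s\le\sqrt M$. In an adapted
basis, $Q_V$ deletes the coefficients that involve $V^\perp$ and those of
degree above $\ell$. The squares of the former sum to
$\|f-\E[f\mid\x_V]\|^2$, which is at most $\tau$ by
Propositions~\ref{prop:stop} and~\ref{prop:good}. The squares of the latter sum
to at most $L/\ell\le Lt\le\eps/2$, by Fact~\ref{fact:hermite}(i). Thus
$s^2\le\tau+\eps/2$.

The output $h$ is the point nearest to $\tilde h$ in the ball of radius
$\sqrt M$ in $\cQ_V$, and $g$ lies in that ball. Since $g-h\in\cQ_V$,
\begin{equation}\label{eq:final}
\begin{aligned}
\err_D(h)-\Delta^2
&=\|\tilde h-h\|^2-\|\tilde h-g\|^2+2\langle Q_Vy-\tilde h,\,g-h\rangle\\
&\le4\theta\sqrt M\,\|y\|
\;\le\;4\theta\sqrt M\,(\Delta+\sqrt M).
\end{aligned}
\end{equation}
Now $\Delta\le\sqrt{\opt}+s$ and
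$(s+2\theta\sqrt M)^2\le s^2+8\theta M\le\tau+\eps$. Therefore
\[
\err_D(h)\le(\Delta+2\theta\sqrt M)^2+4\theta M
\le\big(\sqrt{\opt}+\sqrt{\tau+\eps}\big)^2+\eps .
\]
If $\E[y\mid\x]=f(\x)$ and $\opt\le M$, then $\Delta^2=\opt+s^2$ and
$\Delta\le2\sqrt M$. In that case~\eqref{eq:final} gives
$\err_D(h)\le\opt+s^2+12\theta M\le\opt+\tau+\eps$.

\medskip\noindent\textbf{Sample and computational complexity.}
Each of $m$, $R$, $1/\lambda$, $1/\theta$ and $T$ is $2^{O(\Lambda)}$, and
$\ell=O(LM\Lambda/\eps^2)$. Since $\dim V\le T$ at all times, each call to
Lemma~\ref{lem:reg} has
\[
n\le\dim\cP_V\le(d+1)^m(T+1)^\ell=d^m\,2^{O(\ell\Lambda)}
\qquad\text{and}\qquad 1/\eta=2^{O(\Lambda)} .
\]
There are $2^{O(\Lambda)}$ calls. Together they use
$N=d^{O(m)}2^{O(\ell\Lambda)}\log(1/\delta)$ samples, as claimed. The calls and
the eigenvector computations take time $\poly(N)$.
\end{proof}

\begin{remark}[Exponent of $d$]
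In Step 2(a) we have $\|w_jH_a\|\le1$, so the truncation in
Lemma~\ref{lem:reg} can be skipped there. The sample cost of Step 3 does not
depend on $d$. With this change, the factor $d^{O(m)}$ in $N$ becomes
$d^m\log(2d)$.
\end{remark}

\appendix

\section{The Cross Term in the Error Bound}\label{app:cross}

This appendix is not used in the proof. It shows what would follow
if~\eqref{eq:main} could be replaced by $\tau+\opt+\eps$ for all label noise.

Let $S$ be an unknown set of $K$ coordinates. Let $y$ be
$\prod_{i\in S}\mathrm{sign}(\x_i)$, flipped independently with probability
$1/4$. Such samples can be produced from samples of a noisy parity on
$\{\pm1\}^d$, by multiplying each coordinate by the absolute value of an
independent standard Gaussian. Put
\[
g(\x)=\prod_{i\in S}\tanh(\x_i),\qquad c=\E[|g|],\qquad f=g/4,\qquad
\tau=\eps=c/16 .
\]
The constant $c>0$ depends only on $K$. Since $|g|\le1$, we have
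$\|f\|^2\le\tau$. So alternative (a) holds for every $V$, with the zero
function. Thus $f$ is well-behaved with $m=\alpha=\sigma=M=1$, $L=K$ and any
$\zeta$. Moreover $\E[yf]=c/8$, so $\opt\le1-c/4+c/16$ and
$\tau+\opt+\eps\le1-c/16$.

Clipping a hypothesis to $[-1,1]$ does not increase its error, and
$\err_D(h)\le1-c/16$ forces $\E[yh]\ge c/32$. A learner with error
$\tau+\opt+\eps$ and complexity $d^{O(m)}$ times a dimension-free factor would
therefore weakly learn noisy $K$-sparse parities in time $C_K\,d^{O(1)}$, with
an exponent independent of $K$. No such algorithm is known. No SQ algorithm
achieves this, because the $\binom dK$ parities are pairwise orthogonal: for
fixed $K$, weakly learning them requires $d^{\Omega(K)}$ queries or tolerance
$d^{-\Omega(K)}$~\cite{BFJ94}.

\end{document}
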